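# Lower complexity bounds for subspace methods in unconstrained derivative-free optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper limits what subspace techniques can gain in the worst case on nonconvex functions of $n$ variables with $L$-Lipschitz gradient, compact level set, and initial gap at most $\Delta$. A method, possibly randomized, may request in one query the objective function on an entire affine subspace of dimension at most $m$. Let $m\le n-11$ and $\theta=(n-m)/n$. For sufficiently small $\varepsilon$, finding an $\varepsilon$-approximate stationary point takes $\Omega(\theta^5L\Delta\varepsilon^{-2})$ queries, even if all derivatives along the subspace are supplied. If only function values are supplied, it takes $\Omega(\theta^5\frac{n-m}{m+1}L\Delta\varepsilon^{-2})$ queries. Both bounds also hold for the goal used by Kimiaei, Neumaier and Faramarzi for their solver `SSDFO`, namely to reach the function value of such a point. For this goal they are sharp up to absolute constants if in addition $1\le m\le n/2$. Some restriction on the codimension is necessary, since the order drops to $\mathcal O(\varepsilon^{-1})$ for $m=n-2$ and to $\mathcal O(\log\varepsilon^{-1})$ for $m=n-1$.

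**Keywords.** Derivative-free optimization; subspace technique; lower bound; complexity; fixed dimension

2020 AMS Subject Classification: primary 90C56, secondary 90C60.

## 1 Introduction

In this paper, we ask how much a subspace technique can reduce the worst case complexity of the unconstrained problem

$$\begin{array}{ll}\min & f(x)\\ \text{s.t.} & x\in\mathbb R^n,\end{array}\tag{1}$$

where $f$ may be nonconvex and has a Lipschitz continuous gradient $g$. All norms are Euclidean, and $B(a,r)$ is the closed ball with center $a$ and radius $r$.

The question comes from the derivative-free optimization (DFO) solver `SSDFO` of Kimiaei et al. [10]. This solver builds quadratic models in the span of up to ten earlier steps. The analysis of its basic version [10, Theorem 3.3] gives $\mathcal O(\omega^{-1})$ iterations for a gradient norm of $\mathcal O(\sqrt\omega)$, where $\omega$ bounds the error in the function values. Each iteration costs one line search and $n$ further function values.

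That analysis makes no use of the subspace. One may therefore hope for a better order from better models, larger subspaces, or global minimization in each subspace. We rule this out for subspaces of codimension at least 11.

### 1.1 Related work

Some lower bounds concern particular methods. Cartis et al. [3] showed that steepest descent with exact line searches may need nearly $\varepsilon^{-2}$ iterations to reach gradient norm $\varepsilon$. Kuruzov et al. [11] showed that exact subspace minimization with certain finite memories fails to accelerate on strongly convex functions. These results do not cover arbitrary rules for choosing subspaces.

Other lower bounds concern all methods but allow only queries at single points; see Table 1. The bound of Carmon et al. [5] needs a dimension that grows as $\varepsilon\to0$. Fixed dimensions were studied by Vavasis [14], Bubeck & Mikulincer [2], and Hollender & Zampetakis [9]. The closest result to ours is the preprint [7], which proves the order $\varepsilon^{-2}$ up to a polylogarithmic factor for each fixed $n\ge6$. For lower bounds with point queries and no derivatives, see Peng et al. [12].

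| query | dimension | methods | lower bound | source |
|---|---|---|---|---|
| point | growing with $\varepsilon^{-1}$ | randomized | $\varepsilon^{-2}$ | [5] |
| point | $n=2$ | deterministic | $\varepsilon^{-1}$ | [9] |
| point | fixed $n\ge6$ | randomized | $\varepsilon^{-2}/\mathrm{polylog}(\varepsilon^{-1})$ | [7] |
| affine subspace of dimension $m$ | any $n\ge m+11$ | randomized | $\varepsilon^{-2}$ | Theorem 3.3 |

Table 1: Orders in $\varepsilon$ of lower bounds for the problem (1)

Bounds for point queries do not limit the number of subspace minimizations, because one such minimization may use arbitrarily many points. Our subject is $m\ge1$, and we claim no priority for the special case $m=0$. For upper bounds with random lines or subspaces, see Stich et al. [13] and Cartis & Roberts [4].

### 1.2 Assumptions and goal

Given a starting point $x_0$, let $\mathcal F(L,\Delta)$ be the class of continuously differentiable functions such that

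(A1) the set $\{x\mid f(x)\le f(x_0)\}$ is compact and $f(x_0)-\min f\le\Delta$,

(A2) $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathbb R^n$.

The goal in [10] is a point $x$ with

$$f(x)\le f_\varepsilon:=\sup\{f(x')\mid f(x')\le f(x_0),\ \|g(x')\|\le\varepsilon\}.\tag{2}$$

We call $x$ an **$\varepsilon$-solution** if it satisfies (2) or $\|g(x)\|\le\varepsilon$. A lower bound for $\varepsilon$-solutions thus applies to both goals. We write

$$\kappa:=L\Delta/\varepsilon^2,\qquad\theta:=(n-m)/n.$$

### 1.3 Subspace methods

A **query** is an affine subspace $A\subset\mathbb R^n$ with $\dim A\le m$. There are two kinds.

- A **value query** returns the restriction of $f$ to $A$. Its **cost** is $\dim A+1$. Thus a function evaluation costs 1 and an arbitrarily elaborate line search costs 2.
- A **full query** also returns, at every point of $A$, all existing derivatives of $f$ with respect to all $n$ variables.

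A **subspace method** knows $n,L,\Delta,\varepsilon,x_0$. It chooses each query, and finally an output point, by a measurable rule from the earlier answers and a random seed. Its memory and computing time are unlimited. It need not be a descent method, and $A$ need not contain an earlier iterate.

### 1.4 Overview of the new results

**Complexity result.** Let $m\le n-11$, and let $\theta^5\kappa$ exceed an absolute constant. Theorem 3.3 shows that an $\varepsilon$-solution requires $\Omega(\theta^5\kappa)$ full queries, or value queries of total cost $\Omega((n-m)\theta^5\kappa)$. No logarithm is lost. Section 4 gives upper bounds for comparison.

**Construction.** The hard function has a valley along a hidden random path. Hiding a random path is an idea of Aldous [1], and recursively built random paths occur in Chen & Teng [6]. A background that leads back to the start of the path is used by Hirsch et al. [8] and Vavasis [14].

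Smoothness forces a valley of depth $d$ to have width at least of order $\sqrt d$, so a deep valley can be followed with long steps. We therefore open the valley into wide chambers with hidden exits. Each chamber contains a shallower valley of the same kind. The scales are chosen so that a whole subspace rarely meets the path beyond its next vertex.

## 2 A hard objective function

We write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$ and describe how $f(t,\cdot)$ changes with the "time" $t$.

### 2.1 Wells

Let $\psi(s):=0$ for $s\le0$, $\psi(s):=1$ for $s\ge1$, and $\psi(s):=1/(1+e^u)$ with $u:=1/s-1/(1-s)$ otherwise. Then $\psi\in C^\infty$, and on $(0,1)$

$$\psi'=\psi(1-\psi)\Big(\frac1{s^2}+\frac1{(1-s)^2}\Big)=\frac{u^2+4+2\sqrt{u^2+4}}{2+2\cosh u}.$$

Hence $8\psi(1-\psi)\le\psi'\le2$. The function $\beta(s):=\psi(2-2s)$ equals 1 for $s\le\frac12$, vanishes for $s\ge1$, and satisfies

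$$-\beta'\ge16\beta(1-\beta).\tag{3}$$

A **well** with center $a$, radius $r$, and depth $d\ge0$ is the function $y\mapsto-d\,\beta(\|y-a\|/r)$. It is constant on $B(a,r/2)$ and zero outside $B(a,r)$.

### 2.2 Scales

Put $N_0:=C_0\theta^{-5}$, $K_0:=0$, and for $j\ge0$

$$N_{j+1}:=N_j^{1.2},\qquad w_j:=N_j^{0.82},\qquad\rho_j:=N_j^{0.5},\qquad K_{j+1}:=\lfloor N_{j+1}/N_j\rfloor.$$

We take the absolute constant $C_0$ so large that, for all $j\ge0$,

$$8w_j\le w_{j+1},\qquad8\rho_{j+1}(1+\log N_{j+1})\le w_j,\qquad\sum_{l\ge0}N_l^{-0.016}\le\frac1{200}.\tag{4}$$

It will be increased once more in Proposition 3.2. Note that $\rho_{j+2}=N_j^{0.72}\le w_j$.

### 2.3 Moves

At each time there is one **live** well, with parameters $a(t),r(t),d(t)$, and a stack of **frozen** wells. A move of level $j$ that starts at $t_0$ lasts for the time $w_j$. With $\lambda:=\psi((t-t_0)/w_j)$, the three moves are as follows.

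- `travel`$(v)$ sets $a(t):=(1-\lambda)a(t_0)+\lambda v$, with $d'=2$.
- `resize`$(R)$ sets $r(t):=(1-\lambda)r(t_0)+\lambda R$, with $d'=2$.
- `merge` transfers the depth $D$ of the most recently frozen well to the live well. Put $d_1:=d(t_0)+2(t-t_0)$ and $d_2:=d_1+D$. The live depth is $d:=d_1^{1-\lambda}d_2^\lambda$ and the frozen depth is $d_2-d$. At the end, the frozen well has depth zero and is removed.

All other parameters stay fixed. In each move the sum of all depths grows at the rate 2.

### 2.4 `chamber`

Let $z_1,z_2,\dots$ be independent and uniformly distributed on the unit sphere of $\mathbb R^{n-1}$. The vertices $v_1,v_2,\dots$ are numbered in the order in which Algorithm 1 draws them, and $v_0:=0$.

**Algorithm 1** `chamber`$(j,c)$, *a chamber of level $j$ with center $c$*

> **Input:** A live well with center $c$, radius $w_j$, and depth at least $w_j$.
>
> **Output:** A live well with radius $\rho_{j+1}$, centered at the exit of the chamber.
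>
> 1. Split the live well into a live well of depth $w_j$ and a frozen well with the remaining depth.
> 2. `resize`$(\rho_j)$.
> 3. Repeat $K_j$ times: draw the next vertex $v_k:=c+w_jz_k/8$; `travel`$(v_k)$; `resize`$(w_{j-1})$; call `chamber`$(j-1,v_k)$.
> 4. Draw the next vertex $v_k:=c+w_jz_k/8$, the **exit**; `travel`$(v_k)$; `resize`$(\rho_{j+1})$.
> 5. `merge`.

The moves listed here have level $j$. A chamber **owns** the indices $k$ drawn in its lines 3 and 4. It **contains** these and all indices drawn in its recursive calls; together they form an interval of integers.

Fix $J\ge1$ and $1\le K\le K_J$. At $t=0$ we start `chamber`$(J,0)$ with depth $w_J$, using $K$ in place of $K_J$. Its own frozen well has depth zero. Let $T$ be the time at which it ends and $M$ the number of vertices drawn. Only the centers of the wells are random; all times, radii, and depths are deterministic.

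Outside $[0,T]$ we keep the center and radius of the live well fixed and set

$$d'(t):=2\psi(t+1)\quad(t\le0),\qquad d'(t):=2\psi(T+1-t)\quad(t\ge T).$$

Let $b(t):=t$ for $t\ge0$ and $b(t):=d(t)-w_J-t$ for $t\le0$. With $Q(y):=\int_0^{\|y\|}\psi(s-w_J/2)\,ds$, we define

$$f(t,y):=b(t)+Q(y)+\text{(sum of all wells present at time }t)(y),\qquad x_0:=0.\tag{5}$$

The **index** of the live well is that of the latest vertex. A frozen well keeps the index that it had when it was frozen. A well of index $k\ge1$ is centered at a deterministic convex combination of $v_{k-1}$ and $v_k$. If $k$ is owned by a chamber of level $j$, this well vanishes outside the compact set

$$O_k:=\big([v_{k-1},v_k]+B(0,\rho_j)\big)\cup B(v_k,R_k),$$

where $R_k:=\rho_{j+1}$ for an exit and $R_k:=w_{j-1}$ otherwise.

Let $f^{[i]}$ be obtained from (5) by omitting all wells of index greater than $i$. It depends only on $z_1,\dots,z_i$, and

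$$f=f^{[i]}\quad\text{on the open set }\Big\{(t,y)\ \Big|\ y\notin\bigcup_{k>i}O_k\Big\}.\tag{6}$$

### 2.5 Properties of the construction

**2.1 Proposition.** *(i) A chamber of level $j$ lasts for a time of at most $N_j/8$ and contains at most $3N_j/N_0$ indices. Moreover,*

$$T\le KN_{J-1}/8,\qquad M\ge KN_{J-1}/(2N_0).\tag{7}$$

*(ii) If `chamber`$(j,c)$ contains $k$, then $O_k\subset B(c,3w_j/8)$.*

*(iii) On $[0,T]$ the live well satisfies*

$$r\le d\le r^2,\qquad2\le d'\le2d/r,\qquad\|a'\|+|r'|\le2.\tag{8}$$

*A well frozen by a chamber of level $j$ has depth at most $N_{j+1}\le w_j^2$.*

*Proof.* (i) Put $P_j:=K_1\cdots K_j$ and $P_0:=1$. By (4), $N_j/(2N_0)\le P_j\le N_j/N_0$. The duration $T_j$ and the number $S_j$ of contained indices satisfy $T_0=4w_0$, $S_0=1$, and

$$T_j\le K_j(T_{j-1}+6w_j),\qquad S_j=K_j(S_{j-1}+1)+1.$$

Since $K_j\ge3$ for $j\ge1$, we have $S_j+2\le K_j(S_{j-1}+2)$. Hence $P_j\le S_j\le3P_j$. Since $w_l=N_{l-1}^{0.984}$,

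$$\frac{T_j}{P_j}\le4w_0+\sum_{l\ge1}\frac{6w_l}{P_{l-1}}\le16N_0\sum_{l\ge0}N_l^{-0.016}\le\frac{N_0}8.$$

The same estimates with $K$ in place of $K_J$ give (7).

(ii) If $k$ is owned by the chamber, then $v_{k-1}$ is either $c$ or the exit of a subchamber. By (4), both $v_{k-1}$ and $v_k$ lie in $B(c,w_j/4)$, and $\rho_j,R_k\le w_j/8$. For the other indices the claim follows by induction on $j$.

(iii) Consider a chamber of level $j$ that starts at $t_0$. Before its line 5, the live depth and the depths frozen by its descendants add up to $w_j+2(t-t_0)$. By (i), this lies in $[w_j,N_j]$. In particular, all recursive calls have a valid input. Applied to the parent chamber, the same observation bounds the frozen depth and $d_2$ by $N_{j+1}$. For the outermost chamber, $d_2=d_1$.

In `travel` and `resize` we thus have $\rho_j\le r\le w_j\le d\le\rho_j^2$ and $d'=2$. The center or the radius changes by at most $w_j$, hence with speed at most 2.

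In `merge` we have $r=\rho_{j+1}\le w_j\le d_1\le d\le d_2\le r^2$ and

$$\frac{d'}d=\frac{2(1-\lambda)}{d_1}+\frac{2\lambda}{d_2}+\lambda'\log\frac{d_2}{d_1}.$$

The right side is at least $2/d$ by the inequality of arithmetic and geometric means. By (4), it is at most $2(1+\log N_{j+1})/w_j\le2/r$. □

**2.2 Proposition.** *For every choice of the unit vectors $z_k$:*

*(i) $f\in C^\infty$, and for each $p\ge2$ the operator norm of its $p$th derivative is bounded by a constant $\Lambda_p$ depending only on $p$.*

*(ii) $f\in\mathcal F(\Lambda_2,T+1)$.*

*(iii) Every $\frac18$-solution $(t,y)$ satisfies $y\in O_M$.*

*Proof.* (i) All derivatives of $\psi$ vanish at 0 and 1, and splitting a well does not change the sum in (5). Hence the moves fit together smoothly.

For $l\ge1$, the live well satisfies on $[0,T]$

$$\|a^{(l)}\|+|r^{(l)}|=\mathcal O(r^{1-l}),\qquad|d^{(l)}|=\mathcal O(d\,r^{-l}),$$

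with constants depending only on $l$. In `merge`, the second estimate follows from $|(\log d)^{(l)}|=\mathcal O(w_j^{-l}\log N_{j+1})$ and (4). The derivatives of $y\mapsto\beta(\|y\|)$ are bounded independently of $n$. Thus the $p$th derivative of the live well with respect to $(t,y)$ is $\mathcal O(d\,r^{-p})=\mathcal O(1)$ by (8).

A frozen well that is being merged has radius $w_j\ge r$, and the $l$th derivative of its depth is $\mathcal O(r^{2-l})$ for $l\ge0$. Hence it obeys the same bound. So does each remaining frozen well, since its depth is constant and at most $w_j^2$. By Proposition 2.1(ii), the annuli on which these wells vary are disjoint, so at most one of them contributes at a given point. The bounds for $b$, for $Q$, and for $t\notin[0,T]$ follow directly from the definitions.

(ii) Bounding each well below by minus its depth gives

$$f(t,y)\ge Q(y)-t-w_J\quad\text{for all }t,\tag{9}$$

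and $f(t,y)\ge Q(y)+t-2T-w_J-1$ for $t\ge T$. Hence $f$ is coercive and $\min f\ge-T-w_J-1$, while $f(0)=-w_J$.

(iii) Suppose that $\|g(t,y)\|\le\frac18$. Evaluate $\beta$ and $\beta'$ at $\|y-a\|/r$, and let $\sigma:=d|\beta'|/r$ be the norm of the $y$-gradient of the live well.

By Proposition 2.1(ii), the frozen wells and $Q$ are constant in $y$ on $B(a,r)$, except in line 2 of Algorithm 1 and for $t\le0$. In these cases the nonconstant terms are concentric with the live well and radially nondecreasing. Therefore $\sigma\le\|\nabla_yf\|\le\frac18$ in all cases. By (3),

$$\beta\ge\tfrac14\quad\Longrightarrow\quad\frac dr(1-\beta)\le\frac\sigma4\le\frac1{32}.\tag{10}$$

CASE 1. Let $0\le t\le T$. Frozen depths never increase, since $d'\ge2$. Hence $\partial_tf\ge1$ outside $B(a,r)$. Inside $B(a,r)$, the frozen wells contribute $d'-2$ to $\partial_tf$, and (8) gives

$$\big|\partial_tf+1-d'(1-\beta)\big|\le(\|a'\|+|r'|)\sigma\le\tfrac14.$$

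If $\beta<\frac14$, then $\partial_tf\ge-1+\frac32-\frac14=\frac14$. If $\beta\ge\frac14$, then (8) and (10) give $\partial_tf\le-1+\frac1{16}+\frac14$. Each possibility contradicts $\|g\|\le\frac18$.

CASE 2. Let $t\le0$. Here $\partial_tf=-1+d'(1-\beta)$, with $d'\le2$ and $d\ge r-1\ge r/2$. If $\beta\ge\frac14$, then $\partial_tf\le-\frac78$ by (10). Otherwise $\|y\|>3w_J/4$, so that $\|\nabla_yf\|\ge\|\nabla Q\|=1$. Again we have a contradiction.

CASE 3. Let $t\ge T$. Since $\partial_tf=1-d'\beta$, we must have $t\le T+1$ and $\beta\ge\frac14$. Then (10) gives

$$f(t,y)=t-d+d(1-\beta)\le-T-w_J+\rho_{J+1}.\tag{11}$$

Thus all points with $\|g\|\le\frac18$ satisfy the upper bound in (11), and hence so do all $\frac18$-solutions. By (9), such a point has $t\ge T-\rho_{J+1}\ge T-w_J$. At these times the only well of positive depth is the live well at $v_M$, and $f\ge t>0$ outside its support. Since the bound in (11) is negative, $y\in O_M$. □

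## 3 Complexity of subspace methods

### 3.1 Distance from a subspace

Let $z$ be uniformly distributed on the unit sphere of $\mathbb R^{n-1}$. We call a linear subspace $U$ of fixed dimension **adapted** to $z$ if it has an orthonormal basis $u_1,u_2,\dots$ in which each $u_l$ is a measurable function of $u_1^Tz,\dots,u_{l-1}^Tz$. Every fixed subspace is adapted. The next estimate is a standard use of rotational invariance.

**3.1 Proposition.** *If $U$ is adapted to $z$ and has codimension $q\ge10$, then for every fixed $a\in\mathbb R^{n-1}$ and $\eta>0$,*

$$\Pr\big(\operatorname{dist}(a+z,U)\le\eta\big)=\mathcal O\big((n/q)^{9/2}\eta^9\big),$$

*with an absolute constant.*

*Proof.* By induction on $l$, given $u_1^Tz,\dots,u_l^Tz$, the remaining component of $z$ is uniform on a sphere in the orthogonal complement of $u_1,\dots,u_l$. Moreover, these coefficients have the same joint distribution as for a fixed basis. Hence, given all coefficients, the component of $z$ in $U^\perp$ is uniform on a sphere of some radius $R$. This radius is distributed as the norm of $q$ fixed coordinates of $z$.

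The part of this sphere inside a ball of radius $\eta$ lies on the boundary of a convex subset of that ball. Its area is therefore at most that of a sphere of radius $\eta$. So the conditional probability is at most $\min\{1,(\eta/R)^{q-1}\}\le(\eta/R)^9$. Finally, the moments of the beta distribution give

$$\mathbb E\,R^{-9}=\frac{\Gamma(\frac{q-9}2)\,\Gamma(\frac{n-1}2)}{\Gamma(\frac q2)\,\Gamma(\frac{n-10}2)}=\mathcal O\big((n/q)^{9/2}\big).\qquad\square$$

### 3.2 Rounds and jumps

We run a deterministic subspace method on the random function (5). Let $\overline A$ be the projection of a query $A$ to the $y$-space. We say that $A$ **hits** $k$ if $\overline A\cap O_k\ne\emptyset$.

For the analysis, the run is divided into **rounds**. Each round has a **state** $i$, initially 0. A round ends with a **jump** as soon as a query hits some $k\ge i+2$, and the largest such $k$ becomes the new state. Otherwise it ends **regularly** when its budget is used, and the new state is $i+1$. We stop counting at state $M$. There are two settings.

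(B1) The queries are full, $n-m\ge11$, and the budget is one query.

(B2) The queries are value queries, $n-m\ge20$, and the budget is used once the cost of the round is at least $(n-m)/4$.

Put $X_i:=k-i$ if the run jumps from $i$ to $k$, and $X_i:=0$ if it makes no jump from $i$.

**3.2 Proposition.** *If the absolute constant $C_0$ is large enough, then $\mathbb E\,X_i\le\frac18$ for $0\le i<M$ in both settings.*

*Proof.* We fix $z_1,\dots,z_i$ and take probabilities with respect to the remaining vectors. We do not condition on the event that state $i$ is visited.

*Step 1, the history.* Suppose that the run visits state $i$. No query made in an earlier state hits an index $k>i$, since this would cause a jump past $i$. By (6), all these queries are answered according to $f^{[i]}$, and their hits are determined by $O_1,\dots,O_i$. By induction on the number of queries, the history up to the beginning of state $i$ is the same in all runs that visit this state. If there is no such run, then $X_i=0$.

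*Step 2, one subspace for the whole round.* We construct an affine subspace $W\subset\mathbb R^{n-1}$ that contains $\overline A$ for every query $A$ made in state $i$. It will be a fixed translate of a subspace adapted to $z_{i+1}$, independent of $z_{i+2},\dots,z_M$, and of codimension $q\ge\max\{10,(n-m)/2\}$.

In (B1), the only query is fixed by Step 1. We enlarge its projection to dimension $m$, which gives $q=n-1-m$.

In (B2), let $c$ be the center of the chamber that owns $i+1$. The wells of index $i+1$ have centers that are fixed linear combinations of $v_i$, $c$, and $z_{i+1}$. Since $\|z_{i+1}\|=1$, the value $f^{[i+1]}(t,y)$ depends on $z_{i+1}$ only through its inner products with $v_i$, $c$, and $y$.

Continue the history of Step 1, answering according to $f^{[i+1]}$, until the budget is used or the method supplies no further query. Let $W$ be the linear span of $v_i$, $c$, and the projections of these queries. Orthonormalizing in this order gives basis vectors that depend only on earlier coefficients of $z_{i+1}$. Moreover,

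$$\dim W\le2+\tfrac14(n-m)+m+1\le n-1-\lceil(n-m)/2\rceil.$$

We enlarge $W$ to an adapted subspace of codimension $q=\lceil(n-m)/2\rceil$. If the true run visits state $i$, it receives the same answers until it jumps, by (6). Hence $W$ contains the projections of all its queries in that round, including one that causes a jump.

In both settings, Proposition 3.1 gives

$$\Pr\big(\operatorname{dist}(a+sz_k,W)\le\eta\big)=\mathcal O\big(\theta^{-9/2}(\eta/s)^9\big)\tag{12}$$

whenever $k>i$, $s>0$, and $a$ depends only on the vectors other than $z_k$. To see this, condition on those vectors.

*Step 3, the possible jumps.* Suppose that the run jumps from $i$ to $k$. Let $\mathcal C$ be the smallest chamber containing $i+1$ and $k$. Its level $j$ is at least 1, since a chamber of level 0 contains only one index. By Proposition 2.1(i), $X_i\le3N_j/N_0$. One of the following events occurs.

(E1) $W$ meets $B(v_l,w_{j-1})$ for some $l\ge i+1$ owned by $\mathcal C$.

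(E2) $W$ comes within distance $\rho_j$ of $[v_{l-1},v_l]$ for some $l\ge i+2$ owned by $\mathcal C$.

If $\mathcal C$ owns $k$, this follows from the definition of $O_k$ and $\rho_{j+1}\le w_{j-1}$. Otherwise $k$ lies in a subchamber with center $v_l$ that does not contain $i+1$. Then $l\ge i+1$, and (E1) follows from Proposition 2.1(ii).

Put $N:=N_{j-1}$, so that

$$N_j=N^{1.2},\qquad w_j=N^{0.984},\qquad w_{j-1}=N^{0.82},\qquad\rho_j=N^{0.6}.$$

The chamber $\mathcal C$ owns at most $2N^{0.2}$ indices. Applying (12) with $s=w_j/8$ gives

$$\Pr(\mathrm{E1})=\mathcal O\big(\theta^{-9/2}N^{0.2-9\cdot0.164}\big)=\mathcal O\big(\theta^{-9/2}N^{-1.276}\big).$$

In (E2), the index $l-1\ge i+1$ is contained in $\mathcal C$. Hence $v_{l-1}$ is the exit of a subchamber of level $j-1$. Divide the segment into $\lceil w_j/\rho_j\rceil$ equal parts. If (E2) occurs, one of the division points, including the ends, lies within $2\rho_j$ of $W$. In each division point, $z_{l-1}$ or $z_l$ has a coefficient of at least $w_{j-1}/16$. Therefore (12) gives

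$$\Pr(\mathrm{E2})=\mathcal O\big(\theta^{-9/2}N^{0.2+0.384-9\cdot0.22}\big)=\mathcal O\big(\theta^{-9/2}N^{-1.396}\big).$$

At most one chamber of each level contains $i+1$. Summing over the levels and using (4), we obtain

$$\mathbb E\,X_i=\mathcal O\Big(\frac{\theta^{-9/2}}{N_0}\sum_{j\ge1}N_{j-1}^{-0.076}\Big)=\mathcal O(1/C_0),$$

with a constant independent of $C_0$. □

### 3.3 The lower bound

Propositions 2.2 and 3.2 combine to give the main result.

**3.3 Theorem.** *There is an absolute constant $C$ with the following property. Let $0\le m\le n-11$ and $\theta^5\kappa\ge C$. Consider a possibly randomized subspace method that makes either*

*(i) at most $\theta^5\kappa/C$ full queries, or*

*(ii) value queries of total cost at most $(n-m)\theta^5\kappa/C$.*

*Then there is a $C^\infty$ function in $\mathcal F(L,\Delta)$ for which the output is an $\varepsilon$-solution with probability at most $\frac14$.*

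*Proof.* Put $\tau:=\kappa/(64\Lambda_2)$. If $C$ is large, then $\tau\ge32N_0$. Choose $J$ with $N_{J-1}\le\tau<N_J$ and put $K:=\lfloor\tau/N_{J-1}\rfloor$. Then $1\le K\le K_J$, and (7) gives

$$T+1\le\tau,\qquad M\ge\frac\tau{4N_0}=\frac{\theta^5\kappa}{256\Lambda_2C_0}\ge8.$$

We take $C$ so large that also $\theta^5\kappa/C<M/80$. By Proposition 2.2, the function

$$x\mapsto\frac{64\Lambda_2\varepsilon^2}L\,f\Big(\frac{L(x-x_0)}{8\Lambda_2\varepsilon}\Big)$$

belongs to $\mathcal F(L,\Delta)$. Its $\varepsilon$-solutions correspond to the $\frac18$-solutions of $f$. Hence it suffices to consider $f$.

Fix the random seed and treat the output as one additional point query. If it is a $\frac18$-solution, it hits $M$ by Proposition 2.2(iii). The final state is then at least $M-1$.

By Proposition 3.2 and Markov's inequality, $\sum_iX_i\le M/2$ with probability at least $\frac34$. On this event, a successful run has at least $M/2-1$ regular rounds. At least $M/2-2\ge M/4$ of them are complete before the output is queried.

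In (i), we use (B1), and these rounds need at least $M/4$ queries. In (ii) with $n-m\ge20$, we use (B2), and they cost at least $(n-m)M/16$. Both numbers exceed the permitted amounts. In (ii) with $n-m<20$, the method makes fewer than $M/4$ queries, and (B1) applies again.

Thus the probability of success is at most $\frac14$ for every seed. Averaging over the seed gives one choice of $z_1,\dots,z_M$ with the same bound. □

Since a value query costs at most $m+1$, part (ii) gives the bound $\Omega(\theta^5\frac{n-m}{m+1}\kappa)$ on the number of value queries.

**3.4 Corollary.** *Let $m\le n-11$ and $\theta^5\kappa\ge C$. Suppose that each iteration of a DFO method uses the values of $f$ at $n$ points and on one affine subspace of dimension at most $m$. If it finds an $\varepsilon$-solution with probability greater than $\frac14$ for every $f\in\mathcal F(L,\Delta)$, it needs more than $\theta^6\kappa/(2C)$ iterations in the worst case.*

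*Proof.* An iteration costs at most $n+m+1\le2n$. Apply Theorem 3.3(ii). □

If its initialization is counted as an iteration, `SSDFO` is covered with $m=1$ for $n\ge12$. A variant that minimizes globally over the span of its ten stored steps and the quasi-Newton direction is covered with $m=11$ for $n\ge22$.

When $\varepsilon$ is a fixed multiple of $\sqrt\omega$, we obtain $\Omega(\omega^{-1})$ iterations and a cost of $\Omega(n\omega^{-1})$ in both cases, already for exact function values. Apart from the line search term, these are the orders of the upper bounds in [10, Theorem 3.3].

## 4 Upper bounds

Steepest descent with step size $1/L$ finds an $\varepsilon$-solution with at most $2\kappa+1$ full point queries. So Theorem 3.3(i) is sharp when $\theta$ is bounded away from zero. We now consider value queries and the goal (2).

### 4.1 Random subspaces

The first case in the following proof is the usual argument for random directions; cf. [4, 13].

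**4.1 Proposition.** *Let $f\in\mathcal F(L,\Delta)$ and $1\le m<n$. Let $x_{\ell+1}$ minimize $f$ on $x_\ell+V_\ell$, where the $V_\ell$ are independent uniformly distributed subspaces of dimension $m$. Then the expected number of iterations until (2) holds is*

$$\mathcal O\Big(\frac{n-m}m\,\kappa+\log\theta^{-1}\Big).$$

*Proof.* Let $x=x_\ell$ violate (2), so that $G:=f(x)-f_\varepsilon>0$ and $\|g(x)\|>\varepsilon$. Let $P$ be the orthogonal projector onto $V_\ell^\perp$. For fixed $s$ we have $\mathbb E\|Ps\|^2=\theta\|s\|^2$. By (A2), the iteration decreases $f$ by at least $\|g(x)-Pg(x)\|^2/(2L)$.

CASE 1. Let $\theta\ge\frac1{16}$. The expected decrease is at least $m\varepsilon^2/(2nL)$. Hence the expected number of iterations is at most $2n\kappa/m\le32(n-m)\kappa/m$.

CASE 2. Let $\theta<\frac1{16}$. Put $\mu:=8L\theta$, and let $s$ minimize $f(x+s)+\frac\mu2\|s\|^2$. Then $g(x+s)=-\mu s$ and $\delta:=f(x)-f(x+s)\ge\frac\mu2\|s\|^2$. If $\|\mu s\|\le\varepsilon$, then $\delta\ge G$. Otherwise $\delta\ge\varepsilon^2/(16L\theta)$.

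By Markov's inequality, with probability at least $\frac38$ we have both $\|Ps\|^2\le2\theta\|s\|^2$ and $\|Pg(x)\|^2\le\frac12\|g(x)\|^2$. In this event,

$$f(x+s-Ps)\le f(x+s)+\Big(\mu+\frac L2\Big)\|Ps\|^2\le f(x+s)+\frac\mu4\|s\|^2\le f(x)-\frac\delta2.$$

The decrease is then at least $\min\{G/2,\varepsilon^2/(32L\theta)\}$, and also at least $\varepsilon^2/(4L)$. After $\mathcal O(\theta\kappa+\log\theta^{-1})$ such events, (2) holds. □

For $m\le n/2$ the bound is $\mathcal O(n\kappa/m)$. Stopping after twice the bound on the expectation gives success with probability at least $\frac12$. This matches Theorem 3.3(ii).

### 4.2 Codimension one and two

The next result applies the trapping method of Bubeck & Mikulincer [2], in the form of Hollender & Zampetakis [9], to the minimal values on parallel subspaces.

**4.2 Proposition.** *Let $\kappa\ge2$. For $f\in\mathcal F(L,\Delta)$, a deterministic method attains (2) with $\mathcal O(\log\kappa)$ value queries if $m=n-1$, and with $\mathcal O(\sqrt\kappa)$ value queries if $m=n-2$.*

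*Proof.* We may assume $L=\varepsilon=1$ and $x_0=0$. Write $x=(u,v)\in\mathbb R^{n-m}\times\mathbb R^m$. One query gives $F(u):=\inf_vf(u,v)$. By (A2), $F(u)-\frac12\|u\|^2$ is concave; in particular, $F$ is continuous.

We maintain a box $D$, a point $u\in D$, and a number $\eta\le\frac34$ with

$$F(z)+\eta\|z-u\|>F(u)\quad\text{for all }z\in\partial D.\tag{13}$$

Initially, $D$ is the cube of side $\ell_0:=8\kappa$ centered at $u=0$, and $\eta=\frac12$.

While the longest side of $D$ has length $\ell>\frac18$, take the two cross sections that divide this side into thirds. They are points or segments. Evaluate $F$ on them, using on a segment a grid that includes the ends and has spacing at most $h$, where

$$h^2:=\ell\sqrt{\ell/\ell_0}/1500.$$

Replace $u$ by a minimizer of $F(z)+\eta\|z-u\|$ among these points and $u$. By the triangle inequality, (13) remains true, and $\Phi(z):=F(z)+\eta\|z-u\|\ge F(u)$ at all grid points.

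The cross section farther from $u$ has distance at least $\ell/6$ from it. Along that section, $\Phi-\frac{37}2\|\cdot\|^2$ is concave, because $1+6\eta/\ell\le37$. Hence $\Phi\ge F(u)-37h^2/8>F(u)-5h^2$ there. Cut $D$ along this section, keep the part containing $u$, and increase $\eta$ by $30h^2/\ell$. Then (13) holds again.

Each length $\ell=\ell_0(2/3)^k$ occurs at most twice. So the total increase of $\eta$ is at most $\frac2{50}(1-\sqrt{2/3})^{-1}<\frac14$. There are $\mathcal O(\log\kappa)$ steps. For $m=n-1$ each needs two queries. For $m=n-2$ each needs $\mathcal O(1+\ell/h)=\mathcal O((\ell\ell_0)^{1/4})$ queries, and these numbers add up to $\mathcal O(\sqrt\kappa)$.

At the end, let $u^*$ minimize $\Phi$ on $D$. By (13), it is an interior point. The infima defining $F(u)$ and $F(u^*)$ are attained by (A1), since each of these two points is 0 or has $F<f(x_0)$. Choose $v^*$ with $f(u^*,v^*)=F(u^*)$. Then $\|g(u^*,v^*)\|\le\eta$.

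Since $\|u-u^*\|<\frac14$, we have $\|g\|\le1$ on the segment from $(u^*,v^*)$ to $(u,v^*)$. As $f(u^*,v^*)\le F(u)\le f(u,v^*)$, some point of this segment has the value $F(u)\le f(x_0)$. Hence a minimizer of $f$ on $\{u\}\times\mathbb R^m$ satisfies (2). □

## 5 Conclusion

On the class $\mathcal F(L,\Delta)$, the order $\omega^{-1}$ in the analysis of `SSDFO` cannot be lowered by any subspace technique whose subspaces have codimension at least 11. For the goal (2) and sufficiently small $\varepsilon$, we have shown the following.

- For $1\le m\le\min\{n/2,n-11\}$, the optimal number of queries is $\Theta(L\Delta\varepsilon^{-2})$ with derivatives and $\Theta(\frac nmL\Delta\varepsilon^{-2})$ without them.
- For all fixed $n$ and $m\le n-11$, the optimal order in $\varepsilon$ is $\varepsilon^{-2}$.
- For codimension 2 and 1, the order is at most $\varepsilon^{-1}$ and $\log\varepsilon^{-1}$, respectively.

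We do not determine the optimal order for the codimensions 3 to 10, nor the exact dependence on $\theta$ as $\theta\to0$. The hard function depends on $\varepsilon$, its level set grows as $\varepsilon\to0$, and the constant $C$ is very large. Our results therefore concern worst case orders and do not conflict with the numerical gains reported in [10].

**Recommendation.** An analysis that aims to explain those gains by a better order should add assumptions on the objective function, such as convexity or a bound on the diameter of the level set.

## References

[1] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.* **11** (1983), 403–413.

[2] S. Bubeck and D. Mikulincer. How to trap a gradient flow. *Proceedings of the 33rd Conference on Learning Theory* (2020).

[3] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of the steepest-descent with exact linesearches. Technical report, University of Namur (2012).

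[4] C. Cartis and L. Roberts. Scalable subspace methods for derivative-free nonlinear least-squares optimization. *Math. Program.* **199** (2023), 461–524.

[5] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* **184** (2020), 71–120.

[6] X. Chen and S.-H. Teng. Paths beyond local search: A nearly tight bound for randomized fixed-point computation. arXiv:cs/0702088 (2007).

[7] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint, arXiv:2612.42959.

[8] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** (1989), 379–416.

[9] A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *Proceedings of the 36th Conference on Learning Theory* (2023).

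[10] M. Kimiaei, A. Neumaier, and P. Faramarzi. New subspace method for unconstrained derivative-free optimization. Manuscript, December 24, 2022.

[11] I. Kuruzov, I. Dorofeev, and A. Gasnikov. Forgetting matters: when subspace optimization accelerates without the strong convexity parameter. arXiv:2611.00727 (2026).

[12] Y. Peng, Z. Tang, and W. Jia. Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace. arXiv:2610.27550 (2026).

[13] S. U. Stich, C. L. Müller, and B. Gärtner. Optimization of convex functions with random pursuit. *SIAM J. Optim.* **23** (2013), 1284–1309.

[14] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.* **3** (1993), 60–80.
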